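\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Draw}{\textnormal{\textsc{Draw}}}
\newcommand{\Walk}{\textnormal{\textsc{Walk}}}
\newcommand{\Select}{\textnormal{\textsc{Select}}}
\newcommand{\Robust}{\textnormal{\textsc{RobustMin}}}

\title{A short proof of robust quantum minimum finding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit quantum minimum finding among $N$ elements when comparisons between elements at distance at most $\alpha$ are answered by an adaptive adversary. Quek, Canonne and Rebentrost showed that an element within $2\alpha$ of the minimum can be found in time $\tilde{\Oh}(\sqrt{N(1+\Delta)})$, where $2\Delta$ bounds the number of elements close to any given one. We give a short proof of their theorem. The idea is to mark the pivot itself in the D\"urr--H{\o}yer algorithm and to stop when the search returns it. One quantity then controls the cost of every stage, and one inequality bounds that quantity. The expected number of queries is $\Oh(\sqrt{N(1+\Delta)}\log(1/\delta))$ for error probability $\delta$, with no factor $\log N$ and no knowledge of $\Delta$. The original worst-case bound and the application to hypothesis selection follow.
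\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
Many procedures for comparing two options have a limited resolution. A statistical test, for instance, can tell a good model from a much worse one, but may prefer either of two models of similar quality. With such a comparator the best we can ask for is an option close to the optimum.

With exact comparisons, the algorithm of D\"urr and H{\o}yer~\cite{DH} finds the minimum of $N$ elements in $\Oh(\sqrt N)$ quantum queries, by repeatedly replacing a pivot with a random smaller element. Limited resolution causes two difficulties: the pivot can move upward, and it can leave the minimum after reaching it. Quek, Canonne and Rebentrost~\cite{QCR} proved that the speedup nevertheless survives. We show that a different stopping rule makes most of their analysis unnecessary.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, which is empty for $n\le0$. The default base of logarithms is $2$, and $\tilde\Oh$ suppresses polylogarithmic factors. Throughout, $N\ge2$ and $0<\delta\le1/2$.

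\subsection{Problem statement and results}

\begin{problem}[Robust minimum finding]
We are given quantum access to a comparator on $N$ ordered elements. It is correct on pairs at distance more than $\alpha$ and adversarial on the others. Each element has at most $2\Delta$ others within distance $\alpha$. Find an element within $2\alpha$ of the minimum.
\end{problem}

Section~\ref{sec:model} gives the details of the model. The main theorem of~\cite{QCR} (Theorem~1 there, stated precisely as Theorem~6) solves this problem with probability $1-\delta$, against an adaptive adversary, using
\begin{equation}\label{eq:old}
\Oh\left(\sqrt{\frac{N}{1+\Delta}}\,\max\{\log N,\,1+\Delta\}\log\frac1\delta+(1+\Delta)\log\frac1\delta+\log^2\frac1\delta\right)
\end{equation}
queries. We prove the following. Both bounds are at most~\eqref{eq:old} for all $N$, $\Delta$ and $\delta$.

\begin{theorem}\label{thm:main}
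Robust minimum finding can be solved with probability at least $1-\delta$, even against an adaptive adversary,
\begin{itemize}
\item[(a)] with $\Oh(\sqrt{N(1+\Delta)}\log\frac1\delta)$ queries in expectation, without knowing $\Delta$;
\item[(b)] with $\Oh(\sqrt{N(1+\Delta)}\log\frac1\delta+\log^2\frac1\delta)$ queries in the worst case, given $\Delta$.
\end{itemize}
The run time is $\tilde\Oh(\sqrt{N(1+\Delta)})$, in expectation and in the worst case respectively.
\end{theorem}

As in~\cite{QCR}, this gives hypothesis selection in sublinear time (Theorem~\ref{thm:hyp}).

\subsection{Related work}
We draw on work in quantum minimum finding, in classical selection with imprecise comparisons, and on tournaments.

The closest work is~\cite{QCR}, and we keep its three stages: find a low pivot, sample the elements that beat it, and select among the samples. There, the first two stages are analyzed in nine lemmas and two intermediate theorems. These separate attempted from successful pivot changes, split into cases by rank, apply a Chernoff bound and add always-marked dummy elements. Our marked pivot can be viewed as a single such dummy. What is new, to our knowledge, is its use as the stopping signal in both stages, and the resulting analysis in Lemma~\ref{lem:walk}.

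The third stage of~\cite{QCR} invokes the algorithm COMB of Acharya et al.~\cite{AFJOS}, which interleaves quickselect with knock-out rounds in order to defeat adaptive adversaries. We observe that quantum queries can remove the adaptivity first, so that plain quickselect suffices. Quickselect and its analysis (Lemma~\ref{lem:select}) are from~\cite{AFJOS}. Its output is a \emph{king}, a vertex of a tournament that reaches every other in at most two steps. The use of kings as approximate optima appears in Ajtai et al.~\cite{AFHN}, and the idea of looking for a king among the vertices that beat a given one goes back at least to Maurer~\cite{Maurer}.

Mande, Paraashar and Saurabh~\cite{MPS} find a king of a fixed tournament in $\Oh(\sqrt N\operatorname{polylog}N)$ quantum queries, by combining quickselect with quantum sampling, approximate counting and enumeration. This gives another route to the $\tilde\Oh$ statement, even without $\Delta$, but it is longer and does not give the bound~\eqref{eq:old}. Recent work on minimum finding from numerical estimates~\cite{GJW,Bae} concerns a different oracle model.

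\subsection{Organization}
Sections~\ref{sec:model} and~\ref{sec:search} set up the model and the two standard subroutines. Section~\ref{sec:walk} contains the key lemma, and Section~\ref{sec:robust} deduces Theorem~\ref{thm:main}. The only outside result used in this proof is Grover search with an unknown number of marked elements. Section~\ref{sec:hyp} treats hypothesis selection.

\section{Minimum finding with a noisy comparator}\label{sec:model}
In the analysis we name each element by its rank, so the list is $[N]$ and the minimum is $1$. The algorithms see only arbitrary labels. The elements carry a metric $d$ that respects the order: $d(i,j)\le d(i,k)$ whenever $i<j<k$.\footnote{This is implicit in~\cite{QCR}, where close elements are taken to have close ranks, and it is needed. If $d(1,3)=\alpha$ and $d(1,2)=d(2,3)=3\alpha$, the comparator can be a $3$-cycle, and under a random cyclic labelling every algorithm outputs $2$ with probability $1/3$.} The main example is $d(i,j)=|x_i-x_j|$ for real values $x_1\le\dots\le x_N$; ties cause no difficulty.

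For each pair of elements the comparator declares one to be the smaller. If it chooses $i$ from $\{i,j\}$, we say that $i$ \emph{beats} $j$ and write $i\to j$. We adopt the convention that \emph{every element beats itself}. The only guarantee is
\[
i\to j\quad\Longrightarrow\quad i\le j\ \text{ or }\ d(i,j)\le\alpha .
\]

\begin{assm}[Density]\label{assm}
For some $\Delta\in\{0,\dots,N\}$, every element has at most $2\Delta$ others within distance $\alpha$.
\end{assm}

\begin{defn}[Adaptive adversary, as in {\cite[Definition 3 and footnote 1]{QCR}}]\label{def:adv}
The adversary knows the input, the algorithm and the history of the run. It may leave the outcome of a pair open until the output of some query depends on it. From then on the outcome is \emph{decided} and cannot change.
\end{defn}

Put $D=2\Delta+1$, and let $B(y)=\{z:z\to y\}$ be the set of elements that beat $y$. Note that $y\in B(y)$.

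\begin{lemma}[Consequences of a win]\label{lem:basic}
\leavevmode
\begin{itemize}
\item[(a)] If $i\to j$, then $i<j+D$. Hence $[y-D]\subseteq B(y)\subseteq[y+D-1]$.
\item[(b)] If $w\to u\to1$, then $d(w,1)\le2\alpha$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $i\to j$ and $i>j$, then all of $j+1,\dots,i$ are within $\alpha$ of $j$, so $i-j\le2\Delta$. In particular $y$ cannot beat any $z\le y-D$, and no $z\ge y+D$ can beat $y$.

(b) We have $d(u,1)\le\alpha$. If $w\le u$, then $d(w,1)\le d(u,1)$. Otherwise $d(w,u)\le\alpha$, and the triangle inequality applies.
\end{proof}

Our classical subroutine is quickselect on a nonempty set $K$.

\begin{algorithm}[H]
\caption{$\Select(K)$}
\begin{algorithmic}
\State $S\gets K$.
\While{$S\ne\varnothing$}
\State Choose a pivot $w\in S$ uniformly at random.
\State $S\gets\{z\in S\setminus\{w\}:z\to w\}$.
\EndWhile
\Ensure the last pivot $w$
\end{algorithmic}
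\end{algorithm}

\begin{lemma}[Accuracy and cost of $\Select$, after~\cite{AFJOS}]\label{lem:select}
Let $w$ be the output. For every $z\in K$ there is a $u$ with $w\to u\to z$. The number of queries is at most $|K|^2$. If all pairs in $K$ are decided beforehand, it is at most $2|K|$ in expectation.
\end{lemma}
\begin{proof}
Let $u$ be the pivot at the step when $z$ leaves $S$, so $u\to z$. The output either equals $u$ or survives that step, so $w\to u$. There are at most $|K|$ steps, each costing fewer than $|S|$ queries. If the outcomes are fixed, a uniform pivot is beaten by $\binom{|S|}2/|S|<|S|/2$ other elements of $S$ on average. The expected cost is then at most $|K|(1+\frac12+\frac14+\cdots)$.
\end{proof}

\section{Quantum search}\label{sec:search}
A quantum query with pivot $y$ applies the unitary
\[
|z\rangle|c\rangle\longmapsto|z\rangle|c\oplus\mathbf 1[z\in B(y)]\rangle .
\]
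As in~\cite{QCR}, the pivot is always classical. The convention $y\in B(y)$ costs only an equality test.

To \emph{settle} $y$ is to make one such query on $N^{-1/2}\sum_z|z\rangle|0\rangle$. The resulting state depends on every comparison involving $y$. By Definition~\ref{def:adv}, the set $B(y)$ is therefore fixed from then on.

\begin{lemma}[Quantum exponential search {\cite[Theorem 3]{BBHT}}]\label{lem:search}
Given an oracle for a nonempty set $B\subseteq[N]$ of unknown size, a uniformly random element of $B$ can be found with $\Oh(\sqrt{N/|B|})$ queries in expectation, and $\Oh(\log N)$ further gates per query.
\end{lemma}

The output is uniform because Grover iterations keep the amplitudes of all marked elements equal. The condition in~\cite{BBHT} that at most three quarters of the elements be marked is met by padding with unmarked indices, up to a power of two between $2N$ and $4N$.

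Let $\Draw(y)$ denote settling $y$ and then running this search on $B(y)$. Since $y\in B(y)$, there is always something to find.

\section{Self-stopping quantum minimum finding}\label{sec:walk}
We run the D\"urr--H{\o}yer iteration until the search returns the pivot itself.

\begin{algorithm}[H]
\caption{$\Walk$}
\begin{algorithmic}
\State Let $y_1$ be any element.
\State For $t=1,2,\dots$, set $y_{t+1}\gets\Draw(y_t)$. Stop at the first $t=\tau$ with $y_{t+1}=y_t$.
\Ensure $y_\tau$
\end{algorithmic}
\end{algorithm}

Write $b_t=|B(y_t)|$. Step $t$ costs about $\sqrt{N/b_t}$, so we need to bound $\sum_t b_t^{-1/2}$. Without noise, each term would be roughly twice the previous one in expectation. With noise the same holds up to an error of order $\sqrt D/b_t$. Since $1/b_t$ is exactly the probability of stopping at step $t$, these errors add up to $\Oh(\sqrt D)$.

\begin{lemma}[Cost and output of $\Walk$]\label{lem:walk}
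Against any adaptive adversary,
\[
W:=\E\sum_{t=1}^{\tau}\frac1{\sqrt{b_t}}\;=\;\E\sqrt{b_\tau}\;\le\;4\sqrt D .
\]
In particular, $\Walk$ makes $\Oh(\sqrt{ND})$ queries in expectation.
\end{lemma}
\begin{proof}
Suppose that step $t$ is reached, and condition on the history $H_t$ up to and including the settling of $y_t$ in that step. Then $y_{t+1}$ is uniform in $B(y_t)$, so the walk stops with probability $1/b_t\ge1/N$. Hence $W\le\E\tau<\infty$, and for every function $f$,
\[
\E f(b_\tau)=\E\sum_{t=1}^\tau\frac{f(b_t)}{b_t}.
\]
Taking $f(b)=\sqrt b$ gives $\E\sqrt{b_\tau}=W$. Taking $f=1$ gives $\E\sum_{t\le\tau}1/b_t=1$.

By Lemma~\ref{lem:basic}(a), each $z\in[y_t-D]$ is drawn with probability $1/b_t$. In that case the walk continues, and $b_{t+1}\le z+D-1$ whatever the adversary does. Therefore
\[
\E\left[\frac{\mathbf 1[t<\tau]}{\sqrt{b_{t+1}}}\;\middle|\;H_t\right]
\;\ge\;\frac1{b_t}\sum_{i=D}^{y_t-1}\frac1{\sqrt i}
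\;\ge\;\frac{2\sqrt{y_t}-2\sqrt D}{b_t}
\;\ge\;\frac2{\sqrt{b_t}}-\frac{4\sqrt D}{b_t}.
\]
The second inequality compares the sum with an integral, and is trivial if $y_t\le D$. The third uses $\sqrt{b_t}\le\sqrt{y_t+D}\le\sqrt{y_t}+\sqrt D$. Now sum over $t\le\tau$ and take expectations. The left side becomes $W$ without its first term, so $W\ge2W-4\sqrt D$, as required. By Lemma~\ref{lem:search}, the expected number of queries is $\Oh(\sqrt N\,W)$.
\end{proof}

\section{Robust quantum minimum finding}\label{sec:robust}
We now keep the pivot fixed and use the same stopping rule to collect elements that beat it.

\begin{algorithm}[H]
\caption{$\Robust(\delta)$}
\begin{algorithmic}
\State \textbf{Stage I: Finding a pivot}
\State $Y\gets\Walk$.
\State \textbf{Stage II: Collecting elements that beat it}
\State $K\gets\{Y\}$.
\For{$\lceil\log(1/\delta)\rceil$ rounds}
\State Call $\Draw(Y)$ until it returns $Y$, adding each result to $K$.
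\EndFor
\State \textbf{Stage III: Selecting among them}
\State Settle every element of $K$, then set $w\gets\Select(K)$.
\Ensure $w$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{Accuracy.} By Lemma~\ref{lem:basic}(b), it suffices that $w\to u\to1$ for some $u$. If $1\notin B(Y)$, take $u=Y$, since $w\in K\subseteq B(Y)$. If $1\in K$, Lemma~\ref{lem:select} provides $u$. So the algorithm can fail only if $1\in B(Y)\setminus\{Y\}$ and every round draws $Y$ before it draws $1$. By symmetry each round does so with probability $1/2$, independently of the others. The failure probability is thus at most $\delta$.

\emph{Cost.} Stage~I takes $\Oh(\sqrt{ND})$ expected queries by Lemma~\ref{lem:walk}. Condition on its history, and let $b=|B(Y)|$. A round consists of $b$ draws in expectation, each of expected cost $\Oh(\sqrt{N/b})$ given the past. So its expected cost is $\Oh(\sqrt{Nb})$. In Stage~III, settling decides all pairs in $K$ before any pivot is chosen. By Lemma~\ref{lem:select}, that stage has expected cost at most $3|K|\le3b\le3\sqrt{Nb}$. Finally, $\E\sqrt b\le4\sqrt D$ by Lemma~\ref{lem:walk}, so the expected total is $\Oh(\sqrt{ND}\log(1/\delta))$.

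The set $K$ is only accessed classically and can be kept in a search tree. Hence the run time exceeds the number of queries by a factor polylogarithmic in $N$.
\end{proof}

For a worst-case bound, we cut off each stage and repeat it.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $L=\lceil\log_{4/3}(3/\delta)\rceil$ and $T=C\sqrt{ND}$, where $C$ is a large constant. Abort any walk, round or run of Stage~III that needs more than $T$ queries. Run $L$ walks, and let $Y$ be the result of $\Select$ on their outputs. Then run $L$ rounds of Stage~II. Then run Stage~III $L$ times and return the first output obtained. If all walks or all runs of Stage~III are aborted, return any element. This takes at most $3LT+L^2$ queries, with the same overhead in time as before.

All probabilities below hold conditionally on the past. By Lemma~\ref{lem:walk} and Markov's inequality, a walk exceeds $T$ queries with probability at most $1/4$, and has $b_\tau>256D$ with probability at most $1/4$. If some walk avoids both events, its output is at most $257D$ by Lemma~\ref{lem:basic}(a). Lemmas~\ref{lem:select} and~\ref{lem:basic}(a) then give $Y\le259D$ and $|B(Y)|\le260D$.

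In that case, by the cost estimates in part~(a), each round and each run of Stage~III is aborted with probability at most $1/4$. In particular, if $1\in B(Y)$, each round draws $1$ with probability at least $1/2-1/4$. So each of the three stages fails with probability at most $(3/4)^L\le\delta/3$. If none fails, the output is within $2\alpha$ of the minimum, as in part~(a).
\end{proof}

\section{Application: sublinear-time hypothesis selection}\label{sec:hyp}
Let $p_1,\dots,p_N$ be known distributions, let $q$ be an unknown one, and put $e_i=\|p_i-q\|_1$. Draw one batch of samples from $q$, with empirical distribution $\mu$. For a pair of labels $i<j$, let $A=\{x:p_i(x)>p_j(x)\}$. The \emph{Scheff\'e test} chooses whichever of $p_i$ and $p_j$ gives $A$ a mass closer to $\mu(A)$, with ties going to $p_i$. Its analysis is classical~\cite[Chapter 6]{DL}, and its use as an imprecise comparator follows~\cite{AFJOS,QCR}.

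\begin{theorem}[Hypothesis selection]\label{thm:hyp}
Let $\varepsilon>0$, and let the values $x_i=\log_3(e_i+\varepsilon/8)$ satisfy Assumption~\ref{assm} with $\alpha=1$. Given $\Oh(\varepsilon^{-2}\log(N/\delta))$ samples and a quantum circuit for the Scheff\'e test, one can find, with probability at least $1-\delta$, a hypothesis $\hat p$ such that
\[
\|\hat p-q\|_1\le9\min_i\|p_i-q\|_1+\varepsilon .
\]
Counting each use of the circuit as one query, the cost is as in Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all $\binom N2$ sets $A$ satisfy $|\mu(A)-q(A)|\le\varepsilon/16$. Fix such samples. If $p_i$ is chosen over $p_j$, then
\[
\|p_i-p_j\|_1=2|p_i(A)-p_j(A)|\le4|p_j(A)-\mu(A)|\le2e_j+\varepsilon/4 .
\]
Thus $e_i\le3e_j+\varepsilon/4$, which says that $x_i\le x_j+1$. So the test is a valid comparator for the values $x_i$. Theorem~\ref{thm:main}, with error $\delta/2$, returns $w$ with $x_w\le\min_ix_i+2$. Equivalently, $e_w\le9\min_ie_i+\varepsilon$.
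\end{proof}

\begin{remark}
The shift $\varepsilon/8$ absorbs the additive error of the test, whereas~\cite{QCR} defines the values without a shift. The choice does not affect the $\tilde\Oh$ bound, because for a fixed comparator $\Delta$ can be traded for logarithms~\cite{MPS}. Here is a direct argument in the spirit of that paper. Run $\Select([N])$, storing only the pivots, and make $R=\lceil\log_{4/3}(N/\delta)\rceil$ attempts to choose a new one. Membership in $S$ can be tested with $\Oh(R)$ queries. An attempt runs the search of Lemma~\ref{lem:search} for $\Oh(\sqrt N)$ such tests. If $S\neq\varnothing$, it succeeds with probability at least $1/2$, and its result is then uniform. Each attempt therefore multiplies $\E|S|$ by at most $3/4$. With probability at least $1-\delta$, the set $S$ is empty and $\Select$ has finished after $\Oh(\sqrt N R^2)$ queries. This argument does not replace Theorem~\ref{thm:main}: its cost exceeds~\eqref{eq:old} for small $\Delta$, and it needs all outcomes to be fixed in advance.
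\end{remark}

\section{Discussion and conclusion}
Marking the pivot does three jobs. It keeps the marked set nonempty, so no search fails. It ends each round with an element that is exactly as likely to be drawn as a marked minimum, which gives correctness by symmetry. And it makes the stopping probability proportional to the error term in Lemma~\ref{lem:walk}, so high and low ranks need no separate treatment.

The correctness of $\Robust$ does not use Assumption~\ref{assm}, which enters only in the cost. For bounded $\Delta$ and constant $\delta$, that cost is $\Oh(\sqrt N)$ queries, as in the noiseless case, while~\eqref{eq:old} gives $\Oh(\sqrt N\log N)$. Saving such logarithmic factors was suggested as future work in~\cite{QCR}.

\end{document}
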